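# Worst-Case Optimality of Hedging Point Policies in Fluid Manufacturing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fluid production lines and assembly/disassembly networks in which every machine must operate between a minimal and a maximal rate, both varying arbitrarily in time. We ask how much buffer space, safety stock included, an on-line controller needs in order to match the throughput of every clairvoyant schedule that respects given nominal capacities. This worst-case problem is solved exactly by a linear program whose variables are hedging points. A static threshold policy that uses only buffer levels attains the optimum up to an arbitrarily small tolerance. For equal nominal capacities in a network of diameter $D$ that is a tree or starts half full, the optimal enlargement factor lies between $3+\lfloor\log_2D\rfloor$ and $3+\log_2D$. For $n=2^K$ equal, initially empty buffers in series, when the controlled machines are allowed to starve, the factor is exactly $2+\frac12\log_2n$. In that setting one threshold per buffer needs a factor of at least $n$, while a local rule with several thresholds needs only $O(\log n)$.

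*Key words:* Manufacturing system, Hedging point, Fluid model, Competitive analysis

## 1 Introduction

Hedging point policies have been central to the control of failure-prone manufacturing systems since [1]. Their optimality has been proved for particular single-machine models with Markovian failures and repairs [2],[3],[4]; see [5] for a survey. Yu and Cassandras [6] removed the distributional assumptions from the problem of *tuning* such a policy. They considered one workcenter whose supply rate is confined between time-varying lower and upper bounds, and obtained unbiased estimators of the derivatives of throughput and overflow with respect to the thresholds. They proposed workcenters in series as a next step. Their work raises a prior question: if nothing is assumed about the machines or the supply, is there a sense in which hedging points are the right policies, and what form should they take in a network?

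We answer this question for fluid assembly/disassembly networks in which every machine is constrained as the source is in [6]. The minimal rates are what make the problem interesting. Without them, one can run each machine until it is blocked or starved, and knowledge of the future does not increase throughput. With them, material accepted now may occupy space that is needed later for material that cannot be refused. We compare an on-line controller with clairvoyant schedules, which are chosen with the entire sample path in view, and we measure the buffer space that the controller needs to do as well on every path. Optimality in this paper always refers to this worst-case criterion, and not to an expected cost under a given probability law.

Our first contribution is an exact solution. We attach a hedging point to each *pair* of machines and let each machine obey the nearest hedging point that has been exceeded. If the hedging points satisfy a strengthened triangle inequality, this policy is never behind any clairvoyant schedule that respects the nominal capacities, and its buffer contents obey explicit bounds (Theorem 3.1). Conversely, from any on-line controller that matches those schedules in throughput, we extract hedging points that satisfy the same inequality and need no more space in any buffer, up to an arbitrarily small tolerance (Theorem 4.1). Memory and observation of the machine states therefore save no space, and optimal hedging points are found by linear programming. For $N$ machines, enlarging each buffer by a factor $O(\log N)$ always suffices.

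Our second contribution concerns initially empty, equal buffers in series, with starvation treated as in [6]. We determine the optimal factor when the number $n$ of buffers is a power of two, and bound it to within $1/2$ otherwise. Applying the policy of [6] separately to each buffer needs a factor of at least $n$, however its thresholds are tuned. A logarithmic factor can nevertheless be reached when each machine sees only its two adjacent buffers.

The closest earlier results come from three areas. In robust inventory control, least storage levels and invariant sets are characterized for disturbances lying in a known set [7],[8]. Here no such set is given, and the available controls are themselves uncertain. In competitive analysis, Mansour and Patt-Shamir [9] showed that a jitter regulator with a single buffer of size $2B$ matches an off-line regulator with size $B$; see [10] for multiple streams. Our criterion is of the same kind, and our factor 2 for one workcenter parallels theirs. For packet forwarding on a line with fixed link capacities, local rules need and achieve logarithmic buffers [11],[12], whereas centralized rules avoid the logarithm [13]. In our model even centralized control cannot avoid it.

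The third area is gradient clock synchronization, where the optimal skew between neighboring clocks is logarithmic in the diameter [14],[15]. Cumulative productions play the role of clocks, and we borrow three ideas from that literature: potentials defined by a maximum over pairs, lower bounds that concentrate a discrepancy on shorter and shorter segments, and the alternating thresholds of Section 5.2 (see also [11],[12]). The upper bounds there, including the recent ones in [16], require every clock to have a speed reserve exceeding its drift at all times. A machine that is down has no reserve. Our buffer space bounds require none, and we know of no earlier exact characterization like Theorem 4.1.

Section 2 formulates the problem. Section 3 introduces the policy and bounds its throughput, buffer contents and overflow rate. Section 4 establishes optimality and gives explicit hedging points. Section 5 treats workcenters in series, and Section 6 lists some remaining questions.

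## 2 System Model and Problem Formulation

There are $N\ge2$ machines, which form the nodes of a directed graph that is connected when directions are ignored. Each arc $b=(i,j)$, $i\ne j$, is a buffer fed by machine $i$ and drained by machine $j$. A machine running at rate $u_i(t)$ withdraws fluid at that rate from each of its input buffers and adds it at that rate to each of its output buffers. Sources and demands are machines without input or output buffers, respectively. With $U_i(t)=\int_0^tu_i(s)\,ds$, the content of $b=(i,j)$ is

$$x_b(t)=x_b^0+U_i(t)-U_j(t).\tag{1}$$

Each buffer has a *nominal capacity* $B_b>0$, and $0\le x_b^0\le B_b$. The production vectors that respect these capacities form the set

$$\mathcal P=\{p\in\mathbb R^N:\ 0\le x_b^0+p_i-p_j\le B_b\ \text{ for every } b=(i,j)\}.$$

This set is convex, contains $0$, and is unchanged when the same constant is added to all coordinates.

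A *sample path* $\lambda$ consists of measurable, locally bounded functions $0\le\lambda_{\min,i}(t)\le\lambda_{\max,i}(t)$. For example, both bounds vanish while a machine is down, and they coincide for an uncontrollable demand. A *schedule* for $\lambda$ is an absolutely continuous $Y:[0,\infty)\to\mathbb R^N$ with $Y(0)=0$ and

$$\lambda_{\min,i}(t)\le\dot Y_i(t)\le\lambda_{\max,i}(t)\quad\text{for all $i$ and almost all $t$.}\tag{2}$$

It is *feasible on* $[0,T]$ if $Y(t)\in\mathcal P$ for all $t\le T$. A schedule may depend on the whole of $\lambda$.

A *controller* assigns a schedule $U$ to each sample path causally: if two paths agree on $[0,t)$, their schedules agree on $[0,t]$. It may use the current rate bounds and the entire past. It *keeps pace* if

$$\liminf_{T\to\infty}\frac{U_i(T)-Y_i(T)}{T}\ge0\quad\text{for all } i,\tag{3}$$

for every $\lambda$ and every schedule $Y$ that is feasible on $[0,\infty)$. The *space* it needs at buffer $b$ is

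$$C_b=\sup x_b(t)-\inf x_b(t),\tag{4}$$

where both extrema range over all $(\lambda,t)$ such that $\lambda$ has a schedule feasible on $[0,t]$.

A negative value of $x_b$ represents use of safety stock. A physical buffer of size $C_b$, initially holding $x_b^0-\inf x_b$, suffers neither overflow nor shortage for as long as a clairvoyant could operate the nominal system. Our problem is to determine the vectors $(C_b)$ achievable by controllers that keep pace. Since all guarantees are pathwise, they hold under every probability law for $\lambda$.

## 3 Perturbation Analysis of a Hedging Point Policy

### 3.1 Notation and Definitions

For machines $i,j$, set

$$d_{ij}=\max_{p\in\mathcal P}(p_i-p_j),\qquad w_{ij}=d_{ij}+d_{ji}.$$

These numbers are finite and nonnegative, and $d_{kj}\le d_{ki}+d_{ij}$. Moreover,

$$\mathcal P=\{p:\ p_i-p_j\le d_{ij}\ \text{ for all } i,j\},\tag{5}$$

because $d_{ij}\le B_b-x_b^0$ and $d_{ji}\le x_b^0$ for each arc $b=(i,j)$.

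Throughout we make **Assumption 1**: *$w_{ij}>0$ whenever $i\ne j$.* Then $w$ is a metric. The assumption holds if the network is a tree, or if $0<x_b^0<B_b$ for all $b$. If the network is a tree, or all buffers start half full, $w_{ij}$ is the least total capacity of an undirected path from $i$ to $j$. For $b=(i,j)$ we write $w_b=w_{ij}$, and likewise for other symmetric arrays. Note that $w_b\le B_b$.

Define the *lead* of $i$ over $j$ by

$$\ell_{ij}(U)=U_i-U_j+d_{ji}.$$

It can be read from the buffer levels. We have $\ell_{ij}+\ell_{ji}=w_{ij}$, and $0\le\ell_{ij}(p)\le w_{ij}$ for $p\in\mathcal P$. In a line with $i$ upstream of $j$, $\ell_{ij}$ is the material between the two machines and $\ell_{ji}$ is the unused nominal capacity between them.

Let $Z$ be the set of symmetric arrays $\mathbf z=(z_{ij})_{i\ne j}$ satisfying

$$z_{ij}\ge w_{ij}\qquad(i\ne j),\tag{6}$$

$$z_{kj}+\min\{w_{ki},w_{ij}\}\le z_{ki}+z_{ij}\qquad(i,j,k\text{ distinct}).\tag{7}$$

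This polyhedron is nonempty, since it contains the array whose entries all equal $\max w_{ij}$.

The number $z_{ij}$ is the hedging point for the pair $i,j$. Machine $i$ receives a *surplus alarm* from $j$ when $\ell_{ij}>z_{ij}$, and a *deficit alarm* from $k$ when $\ell_{ki}>z_{ki}$. The policy is as follows.

> Run at the minimal rate if the nearest alarm, in the metric $w$, is a surplus alarm. Otherwise, including when there is no alarm or a tie between the two types, run at the maximal rate.

To avoid chattering, we switch each alarm on over a layer of width $\eta>0$. Let $\sigma(r)=\min\{1,\max\{0,r/\eta\}\}$ and $a_{ij}=\sigma(\ell_{ij}(U)-z_{ij})$, and set

$$\theta_i(U)=\max_{j\ne i}\ \min\Big\{a_{ij},\ \min_{k\ne i:\ w_{ki}\le w_{ij}}(1-a_{ki})\Big\},\tag{8}$$

$$u_i(t)=\theta_i\,\lambda_{\min,i}(t)+(1-\theta_i)\,\lambda_{\max,i}(t).\tag{9}$$

Each $\theta_i$ is Lipschitz. Hence (9) has a unique absolutely continuous solution on every sample path, and it defines a controller. The setting $\theta_i$ depends only on the current buffer levels.

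### 3.2 Throughput and Buffer Contents

We study the perturbation $\Delta=U-Y$ between the controlled path and an arbitrary schedule. The following lemma shows that the policy corrects the worst discrepancy, although it does not know $Y$.

**Lemma 3.1** *Let $\mathbf z\in Z$, $U\in\mathbb R^N$, $p\in\mathcal P$ and $\Delta=U-p$, and define*

$$\Psi(\Delta)=\max_{i\ne j}\,(\Delta_i-\Delta_j-z_{ij}-\eta).$$

*(i) If $\Psi(\Delta)\ge0$ and $(i,j)$ attains the maximum, then $\theta_i(U)=1$ and $\theta_j(U)=0$.*

*(ii) If $\Delta_i=\min_k\Delta_k$, then $\theta_i(U)=0$.*

**Proof.** For any $k\ne l$ we have $\ell_{kl}(U)=\Delta_k-\Delta_l+\ell_{kl}(p)$, so

$$\Delta_k-\Delta_l\le\ell_{kl}(U)\le\Delta_k-\Delta_l+w_{kl}.\tag{10}$$

(i) By (10), $\ell_{ij}\ge z_{ij}+\eta$, so $a_{ij}=1$. Also $\ell_{ji}=w_{ij}-\ell_{ij}<0$, so $a_{ji}=0$.

Let $k\notin\{i,j\}$ satisfy $w_{ki}\le w_{ij}$. Comparing the pair $(k,j)$ with the maximizing pair, and then using (7), gives

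$$\Delta_k-\Delta_i\le z_{kj}-z_{ij}\le z_{ki}-w_{ki}.$$

By (10), $a_{ki}=0$. The term indexed by $j$ in (8) therefore equals 1, and $\theta_i=1$.

Now let $k\notin\{i,j\}$ satisfy $w_{jk}\le w_{ij}$. Comparing $(i,k)$ with $(i,j)$ gives

$$\Delta_j-\Delta_k\le z_{ik}-z_{ij}\le z_{jk}-w_{jk},$$

so $a_{jk}=0$. Since also $a_{ji}=0$, every term of $\theta_j$ indexed by a machine within distance $w_{ij}$ of $j$ vanishes. Every other term is at most $1-a_{ij}=0$. Hence $\theta_j=0$.

(ii) By (10) and (6), $\ell_{ij}\le w_{ij}\le z_{ij}$ for all $j\ne i$, so all $a_{ij}$ vanish. ■

We use two standard facts repeatedly. A maximum or minimum of finitely many absolutely continuous functions is absolutely continuous, and almost everywhere its derivative equals that of every function attaining it. An absolutely continuous $f$ with $f(0)\le0$, and with $\dot f\le0$ almost everywhere on $\{f>0\}$, is never positive.

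**Theorem 3.1** *Let $\mathbf z\in Z$ and $\eta>0$, and let $U$ be given by (8)–(9). For every sample path, every schedule $Y$ feasible on $[0,T]$, and all $t\le T$ and $i\ne j$,*

$$U_i(t)\ge Y_i(t),\qquad\big|(U_i-U_j)(t)-(Y_i-Y_j)(t)\big|\le z_{ij}+\eta.$$

*In particular, the policy keeps pace, and $C_b\le w_b+2z_b+2\eta$ for every buffer $b$.*

**Proof.** Put $\Delta(t)=U(t)-Y(t)$ and $\Psi(t)=\Psi(\Delta(t))$, so that $\Psi(0)<0$. At almost every $t$ with $\Psi(t)>0$, Lemma 3.1(i) and (2) give, for a maximizing pair,

$$\dot\Psi=(\lambda_{\min,i}-\dot Y_i)-(\lambda_{\max,j}-\dot Y_j)\le0.\tag{11}$$

Thus $\Psi\le0$ on $[0,T]$, which is the second inequality. By Lemma 3.1(ii), a machine minimizing $\Delta_i$ runs at its maximal rate. Hence $\min_i\Delta_i$ is nondecreasing, which gives the first inequality. Finally, $Y_i-Y_j\in[-d_{ji},d_{ij}]$, so $U_i-U_j$ stays in a fixed interval of length $w_{ij}+2z_{ij}+2\eta$. ■

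The argument also applies when the policy is driven by part counts. Suppose that (8) is evaluated at $\hat U=\lfloor U\rfloor$, and that $Y$ keeps each buffer in $[1,B_b-1]$. Then $p=Y+\hat U-U$ lies in $\mathcal P$, and $\hat U-p=U-Y$. Applying Lemma 3.1 to $\hat U$ and $p$ gives both inequalities of the theorem unchanged.

### 3.3 Overflow Rate

On a long random path even a clairvoyant may have to violate the nominal capacities. We therefore also compare the policy with schedules that are not feasible, reading a shortage in (1) as backlog. In analogy with the overflow rate of [6], let

$$R_T(Y)=\frac1T\int_0^T\mathbf 1[Y(t)\notin\mathcal P]\,dt.$$

We say that the policy is *out of range* when $x_b\notin[-z_b-\eta,\ B_b+z_b+\eta]$ for some $b$.

**Theorem 3.2** *Let $U$ be as in Theorem 3.1, let $Y$ be any schedule, and assume $\lambda_{\max,i}-\lambda_{\min,i}\le c$ for all $i$. Then*

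$$\frac{U_i(T)}T\ge\frac{Y_i(T)}T-c\,R_T(Y)\quad\text{for all } i.$$

*For $\varepsilon>0$, let $E$ be the set of times in $[0,T]$ at which $\lambda_{\min,i}+\varepsilon\le\dot Y_i\le\lambda_{\max,i}-\varepsilon$ for all $i$. Then*

$$\frac1T\int_E\mathbf 1[\text{the policy is out of range at } t]\,dt\le\frac c\varepsilon\,R_T(Y).$$

**Proof.** See Appendix.

In particular, if $Y$ always keeps a rate reserve $\varepsilon$, the policy's overflow rate is at most $c/\varepsilon$ times that of $Y$.

Some such condition is necessary. Take one buffer, and give both machines the bounds $[0,1]$ for time $M$. Then force one of them to run at rate 1 for time $M$ while the other is stopped, and finally stop both forever. Whichever machine is forced, some schedule ends at $x^0$. For one of the two choices, a given controller ends at distance at least $M$ from $x^0$ and stays there.

## 4 Optimal Control Using Hedging Points

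### 4.1 Optimality Among All Controllers

Conditions (6) and (7) were used above as sufficient conditions. Our main result is that every controller that keeps pace is subject to them.

**Theorem 4.1** *Under Assumption 1, suppose that a controller keeps pace and needs finite space $C_b$ at every buffer. Then there is a $\mathbf z\in Z$ such that*

$$C_b\ge w_b+2z_b\quad\text{for every } b.$$

*Consequently, for every $\eta>0$, the policy (8)–(9) with these hedging points keeps pace and needs at most $C_b+2\eta$ at every buffer simultaneously.*

**Proof.** See Appendix.

Theorems 3.1 and 4.1 determine the entire trade-off among the buffers. For example, if a unit of space at $b$ costs $\gamma_b>0$, then

$$\inf_{\text{controllers that keep pace}}\ \sum_b\gamma_bC_b\;=\;\min_{\mathbf z\in Z}\ \sum_b\gamma_b(w_b+2z_b).\tag{12}$$

The right side is a linear program with $\binom N2$ variables and $O(N^3)$ constraints, and its solution is the array of hedging points to be used. The lower bound assumes only the long-run condition (3), whereas the policy is never behind at any time. The stronger throughput guarantee thus costs no additional space.

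### 4.2 Explicit Hedging Points

**Theorem 4.2** *Let Assumption 1 hold, and put $W=\max w_{ij}$.*

*(i) The array*

$$z_{ij}=w_{ij}\Big(1+\frac12\log_2\frac W{w_{ij}}\Big)\tag{13}$$

*belongs to $Z$.*

*(ii) Suppose that all nominal capacities equal $B$, and that the network is a tree or starts half full. Let $D$ be its undirected diameter, and let $\rho$ be the infimum of $\max_bC_b/B$ over controllers that keep pace. Then*

$$3+\lfloor\log_2D\rfloor\le\rho\le3+\log_2D.$$

*(iii) For arbitrary nominal capacities, there is a $\mathbf z\in Z$ with $w_b+2z_b\le(1+2c_0\log N)B_b$ for all $b$, where $c_0$ is an absolute constant.*

**Proof.** See Appendix.

For example, in a line of four buffers of capacity $B$, the hedging points (13) for segments of one, two, three and four buffers are $2B$, $3B$, approximately $3.62B$, and $4B$. Each buffer then needs space $5B+2\eta$, and no controller that keeps pace can use less than $5B$ in all four.

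## 5 Workcenters in Series

We now consider a line without safety stock, in which an empty buffer limits the machine that drains it, as in [6]. The machines are $0,\dots,n$. Buffer $i$ lies between machines $i-1$ and $i$, has nominal capacity $B$, and starts empty. Thus $w_{ij}=|i-j|B$, and $\ell_{ij}=x_{i+1}+\dots+x_j$ for $i<j$.

In this section a controller must keep $x_i=U_{i-1}-U_i\ge0$ and $0\le u_i\le\lambda_{\max,i}$. It must satisfy $u_i\ge\lambda_{\min,i}$ only when $i=0$ or $x_i>0$. The feasible schedules with which it is compared still satisfy (2) at almost all times. Its *peak* is the supremum of $\max_ix_i(t)$ over the pairs $(\lambda,t)$ used in (4). We write $K=\lfloor\log_2n\rfloor$.

For a feedback policy, (9) now specifies a commanded rate. The actual rate never exceeds it, and equals it when $i=0$ or $x_i>0$. Explicitly, if $V_i$ is the integral of the commanded rate, then $U_0=V_0$ and

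$$U_i(t)=V_i(t)-\sup_{s\le t}\,[V_i(s)-U_{i-1}(s)]^+,\qquad i\ge1.$$

This map is causal and Lipschitz in the supremum norm. Picard iteration therefore gives a unique trajectory whenever the $\theta_i$ are Lipschitz.

### 5.1 The Optimal Peak

In (8), restrict $j$ to machines downstream of $i$ and $k$ to machines upstream of $i$. An empty maximum is 0 and an empty minimum is 1.

**Theorem 5.1** *With this restriction and the hedging points (13), we have $U\ge Y$ on $[0,T]$ for every schedule $Y$ feasible on $[0,T]$, and the peak is at most $(2+\frac12\log_2n)B+\eta$. Every controller that keeps pace has peak at least $(2+\frac12K)B$.*

**Proof.** See Appendix.

For $n=1$, this policy is a smoothed version of the one in [6], with both thresholds equal to $B$. That policy is thus worst-case optimal for one workcenter as $\eta\to0$.

The proof also shows that knowing the probability law does not remove the logarithm. There is a random path, generated by $K$ fair coins and always admitting a feasible schedule, on which every controller has expected maximal buffer content at least $(1+\frac12K)B$.

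### 5.2 Local Policies

The direct extension of [6] to a line gives each machine $i<n$ a threshold $\zeta_i(s)>0$, which may depend on the vector $s$ of all current rate bounds. The machine is commanded to run at its maximal rate if $x_{i+1}<\zeta_i(s)$, and at its minimal rate if $x_{i+1}>\zeta_i(s)$. At equality it uses the admissible rate closest to $u_{i+1}$.

**Theorem 5.2** *Every policy of this form has peak at least $nB$.*

**Proof.** See Appendix.

A local policy can do much better if it also looks upstream and uses a ladder of thresholds. Put $\kappa=B+\eta$, $x_0=0$ and $\theta_n=0$. For $i<n$, let

$$\theta_i=\max_{r=1,3,5,\dots}\min\big\{\sigma(x_{i+1}-r\kappa+\eta),\ 1-\sigma(x_i-r\kappa-B)\big\}.\tag{14}$$

This is an adaptation of the alternating rules in [11],[12],[15].

**Theorem 5.3** *Under (9) and (14), we have $U\ge Y$ on $[0,T]$ for every schedule $Y$ feasible on $[0,T]$, and the peak is at most $(2K+5)(B+\eta)$.*

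**Proof.** See Appendix.

For $n=64$ and $\eta\to0$, the optimal peak is $5B$ and the local ladder needs at most $17B$. One threshold per buffer needs at least $64B$.

## 6 Conclusions and Future Work

For fluid assembly/disassembly networks with arbitrary minimal and maximal rates, hedging point policies minimize the worst-case buffer space needed to match clairvoyant throughput, up to an arbitrarily small tolerance. The hedging points are attached to pairs of machines and are obtained from a linear program.

Three questions remain. First, our lower bounds use paths on which internal machines are sometimes committed to positive rates, and a particular plant may need less space. One could then tune $\mathbf z$ by gradient estimation in the spirit of [6], while keeping it in the convex set $Z$, every point of which carries the guarantee of Theorem 3.1. Second, we have proved a logarithmic bound for local policies only on lines. Third, the model excludes routing decisions and the allocation of a shared server among buffers, both of which couple the rate constraints.

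## Appendix

**Proof of Theorem 3.2.** Let $O=\{t\le T:Y(t)\notin\mathcal P\}$, so that $|O|=TR_T(Y)$. The derivative of $\min_i\Delta_i$ is nonnegative outside $O$, by Lemma 3.1(ii), and is at least $-c$ on $O$. This proves the first claim.

Let $A=\{t\le T:t\notin O,\ \Psi(t)>0\}$. The policy can be out of range only on $A\cup O$. We may assume that $E$ is nonempty, so that $c\ge2\varepsilon$. Almost everywhere, the derivative of $\Psi^+$ is at most $2c$ on $O\setminus E$ and at most $2(c-\varepsilon)$ on $O\cap E$. By (11), it is at most $-2\varepsilon$ on $A\cap E$ and at most 0 at all remaining times. Therefore

$$0\le\Psi^+(T)\le2c|O|-2\varepsilon|(A\cup O)\cap E|,$$

which proves the second claim. ■

**Proof of Theorem 4.1.** Call an initial piece of a sample path, defined on $[0,t)$, *closed* if it has a schedule feasible on $[0,t]$ whose coordinates are all equal at time $t$. The empty piece is closed. By causality, a piece determines the controller's vector $U(t)$. Define

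$$h_{ij}=\sup\{U_i(t)-U_j(t):\ \text{closed pieces}\}.$$

These numbers are nonnegative. They are finite because the network is connected and $|U_i(t)-U_j(t)|\le C_b$ for each arc $b=(i,j)$.

A *forced move by* $v\in\mathbb R^N$ is a unit time interval on which $\lambda_{\min,l}=\lambda_{\max,l}=v_l+\|v\|_\infty$ for every $l$. Modulo a common constant, it adds $v$ to every schedule, including the controller's. Below, positions of schedules are understood modulo common constants. If a feasible schedule is at $p\in\mathcal P$ and $q\in\mathcal P$, then by convexity it stays feasible during a forced move by $q-p$.

By (5) and the triangle inequality, the vector $(d_{lj})_l$ belongs to $\mathcal P$ for each $j$. By (5), $\mathcal P$ is also closed under coordinatewise minima.

*Step 1: $C_b\ge w_{ij}+h_{ij}+h_{ji}$ for $b=(i,j)$.*

Follow any closed piece with a forced move by $(d_{lj})_l$. The extended piece has a feasible schedule, and $U_i-U_j$ has increased by $d_{ij}$. Hence the supremum of $U_i-U_j$ over the pairs in (4) is at least $h_{ij}+d_{ij}$. Likewise, that of $U_j-U_i$ is at least $h_{ji}+d_{ji}$. The sum of these two suprema is $C_b$.

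*Step 2: $h_{kj}+m\le h_{ki}+h_{ij}$ for distinct $i,j,k$, where $m=\min\{w_{ki},w_{ij}\}$.*

Define

$$p_l=d_{li},\qquad q_l=\min\{d_{lk}+d_{ki},\ d_{lj}+d_{ji}\}.$$

Both vectors lie in $\mathcal P$. The triangle inequality gives

$$q\ge p,\qquad q_k=p_k,\qquad q_j=p_j,\qquad q_i-p_i=m.$$

Take a closed piece, and let $g$ be the final value of $U_k-U_j$. Append a forced move by $p$, and then a unit interval on which machine $l$ has bounds $[0,q_l-p_l]$. During this interval a feasible schedule can either stay at $p$ or move to $q$. Appending a forced move by $-p$, or one by $-q$, therefore gives two closed pieces. Let $U^p$ and $U^q$ be the controller's final vectors on them.

Machines $k$ and $j$ are stopped during the middle interval, so $U^p_k-U^p_j=g$. The two pieces agree until the last forced move, so causality gives

$$U^q_k-U^q_i=U^p_k-U^p_i+m.$$

It follows that

$$h_{ki}+h_{ij}\ge(U^q_k-U^q_i)+(U^p_i-U^p_j)=g+m.$$

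Now take the supremum over the original closed piece.

*Step 3: $h_{ij}+h_{ji}\ge2w_{ij}$ for $i\ne j$.*

This time put $p_l=d_{li}$ and $q_l=d_{lj}+d_{ji}$. Then $p,q\in\mathcal P$, and

$$p_l\le q_l\le p_l+w_{ij},\qquad q_j=p_j,\qquad q_i=p_i+w_{ij}.$$

Consider the path that starts with a forced move by $p$ and then repeats a cycle of two unit intervals forever. In the first interval the bounds are $[0,q_l-p_l]$, so $j$ is stopped. In the second they are $[0,p_l+w_{ij}-q_l]$, so $i$ is stopped. Running all machines at their maximal rates is feasible, and produces $w_{ij}$ per cycle at each machine.

Fix a cycle. Let $\alpha$ be the value of $U_i-U_j$ at the end of its first interval, and let $\beta$ be the value of $U_j-U_i$ at the end of its second. The controller's production at $j$ during the cycle is $\alpha+\beta$.

A schedule that runs at maximal rates until this cycle and idles in its first interval is feasible, and is then at $p$. Cutting the path there and appending a forced move by $-p$ gives a closed piece. Hence $\alpha+d_{ji}\le h_{ij}$. Similarly, a schedule that idles only in the second interval ends the cycle at $q$, and a forced move by $-q$ shows that $\beta+d_{ij}\le h_{ji}$.

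Machine $j$ thus produces at most $h_{ij}+h_{ji}-w_{ij}$ in every cycle. By (3), this quantity must be at least $w_{ij}$.

Finally, set $z_{ij}=(h_{ij}+h_{ji})/2$. Step 3 gives (6). Step 2, applied to $(k,i,j)$ and to $(j,i,k)$, gives (7). Step 1 gives $C_b\ge w_b+2z_b$. The last assertion of the theorem follows from Theorem 3.1. ■

**Proof of Theorem 4.2.** (i) Let $\varphi(r)=r(1+\frac12\log_2(W/r))$, with $\varphi(0)=0$. On $[0,W]$ this function is concave and satisfies $\varphi(r)\ge r$, which gives (6). It is strictly increasing there, since $\varphi'\ge1-1/(2\ln2)>0$. As $w$ is a metric, (7) follows once we show that

$$\varphi(r)+\varphi(s)-r\ge\varphi(\min\{r+s,W\}),\qquad0\le r\le s\le W,\ s>0.\tag{15}$$

*Case 1: $r+s\le W$.* Let $H$ be the binary entropy in bits. By concavity, $H(t)\ge2t$ on $[0,\frac12]$. Hence

$$\varphi(r)+\varphi(s)-\varphi(r+s)=\frac{r+s}2\,H\Big(\frac r{r+s}\Big)\ge r.$$

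*Case 2: $r+s>W$.* Here $s>W/2$ and $r\in[W-s,s]$, and the right side of (15) is $W$. The left side is concave in $r$, so it suffices to check the endpoints. The endpoint $r=W-s$ is covered by Case 1. At $r=s$ the left side equals $s+s\log_2(W/s)$. This is concave in $s$ and equals $W$ at both $s=W/2$ and $s=W$, so it is at least $W$ between them.

(ii) Here $w_b=B$ and $W=DB$. The upper bound follows from (i) and Theorem 3.1 by letting $\eta\to0$.

For the lower bound, put $L=\lfloor\log_2D\rfloor$ and choose a shortest path with $2^L$ arcs. Given $\mathbf z\in Z$, cut this path into consecutive segments of $2^k$ arcs, and let $S_k$ be the sum of $z_{ij}$ over the pairs of endpoints of these segments. By (6), $S_L\ge2^LB$. Applying (7) at the midpoint of each segment gives

$$S_{k-1}\ge S_k+2^{L-1}B,\qquad1\le k\le L.$$

Hence $S_0\ge2^L(1+L/2)B$, so some buffer has $z_b\ge(1+L/2)B$. Theorem 4.1 now gives $\rho\ge3+L$.

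(iii) We use the theorem of Fakcharoenphol, Rao and Talwar [17] in its ultrametric form. For every metric $w$ on $N\ge2$ points, there is a random metric $\delta$ on the same points such that

$$\delta_{kj}\le\max\{\delta_{ki},\delta_{ij}\},\qquad\delta_{ij}\ge w_{ij},\qquad\mathbb E[\delta_{ij}]\le c_0(\log N)\,w_{ij},$$

where $c_0$ is an absolute constant. Every realization belongs to $Z$, because

$$\delta_{kj}+\min\{w_{ki},w_{ij}\}\le\max\{\delta_{ki},\delta_{ij}\}+\min\{\delta_{ki},\delta_{ij}\}=\delta_{ki}+\delta_{ij}.$$

Taking expectations in (6) and (7) shows that $\mathbf z=\mathbb E[\delta]\in Z$. The bound follows from $w_b\le B_b$. ■

**Proof of Theorem 5.1.** *Upper bound.* Let $Y$ be feasible and $\Delta=U-Y$. Put $\delta_i=\Delta_{i-1}-\Delta_i$, so that

$$\delta_i\le x_i\le\delta_i+B.\tag{16}$$

Define $\Psi$ using only pairs $i<j$. Lemma 3.1 remains valid for the restricted policy: its proof now compares $(i,j)$ only with pairs $(k,j)$ where $k<i$, and pairs $(i,k)$ where $k>j$.

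Suppose that $\Psi>0$ is attained at $(i,j)$. Then $u_i\le\lambda_{\min,i}$. If $j=i+1$, then $\delta_j>0$ directly. Otherwise, comparison with $(i,j-1)$ gives $\delta_j\ge z_{ij}-z_{i,j-1}>0$, since $\varphi$ is strictly increasing. In both cases $x_j>0$ by (16), so $u_j=\lambda_{\max,j}$. Thus $\dot\Psi\le0$ almost everywhere on $\{\Psi>0\}$, and $\Psi\le0$ throughout. By (16),

$$x_i\le B+\varphi(B)+\eta=\big(2+\tfrac12\log_2n\big)B+\eta.$$

Next, let $i$ be the smallest index minimizing $\Delta_i$. Either $i=0$ or $x_i\ge\delta_i>0$, so this machine is not starved. By Lemma 3.1(ii) it runs at its maximal rate. Hence $\min_i\Delta_i\ge0$.

*Lower bound.* Put $m=2^K$, and alternate two intervals, each of length $mB$. In the first, machines $0,\dots,m-1$ have bounds $[0,1]$ and the others are stopped. In the second, machine 0 is stopped and the others have bounds $[0,1]$. A feasible schedule can fill the first $m$ buffers in the first interval and empty the line in the second, producing $mB$ per cycle at each machine.

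The controller's production at machine $m$ in a cycle is at most the content of its first $m$ buffers at the end of the first interval. By (3), for any $\varepsilon>0$ this content is at least $m(B-\varepsilon)$ in some cycle. Cut the path at that moment. All minimal rates have been zero, so the schedule that has left the line empty is feasible.

We now maintain a block of consecutive buffers that is empty under some feasible schedule, starting with buffers $1,\dots,m$. Suppose that the block is $k+1,\dots,k+2a$, and that the controller's average content in it is $\bar x$. Append an interval of length $aB$ with bounds

- $[1,1]$ for machines $0,\dots,k$;
- $[0,1]$ for machines $k+1,\dots,k+2a-1$;
- $[0,0]$ for the remaining machines.

The controller runs machines $0,\dots,k$ at rate 1. Indeed, machine 0 must do so. If machine $l-1$ does, then so does machine $l\le k$, by its minimal rate when $x_l>0$ and because $\dot x_l=0$ almost everywhere on $\{x_l=0\}$.

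The block therefore gains $aB$, and one of its halves ends with average content at least $\bar x+B/2$. The feasible schedule can spread the incoming $aB$ evenly over the *other* half, leaving the heavy half empty. Take the heavy half as the new block.

After $K$ rounds, a single buffer is empty under a feasible schedule and holds at least $B-\varepsilon+KB/2$ under the controller. Force all machines upstream of it to run at rate 1 for time $B$, and stop the others. The schedule remains feasible, and the controller's content reaches at least $(2+K/2)B-\varepsilon$. Let $\varepsilon\to0$.

For the random path mentioned after the theorem, omit the initial cycles and choose each half by a fair coin tossed at the end of the round. The expected average content of the block increases by $B/2$ per round, and the last step adds $B$. ■

**Proof of Theorem 5.2.** Let $s_i$ be the state in which machine $i$ has bounds $[0,1]$ and all others are stopped. Call buffer $i+1$ *saturated* if it holds $\zeta_i(s_i)$. If $s_i$ lasts long enough, machine $i$ runs until buffer $i+1$ is saturated or its own input buffer is empty.

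A finite sequence of these states saturates all buffers. To see this, use induction on the number $r$ of initial buffers to be saturated. State $s_0$ saturates buffer 1. For $r\ge2$, saturate buffers $1,\dots,r-1$ and then apply $s_{r-1}$. This either saturates buffer $r$ or adds to it the fixed positive amount $\zeta_{r-2}(s_{r-2})$. After finitely many repetitions buffer $r$ is saturated, and the earlier buffers can then be refilled. Throughout this sequence the idle schedule is feasible.

Now repeat the following $n$ times. Force $B$ units through machine 0 with all other machines stopped, and then apply $s_1,\dots,s_{n-1}$ for time $B$ each. A feasible schedule carries the $r$th batch to buffer $n+1-r$. Under the policy, buffers $2,\dots,n$ remain saturated and nothing leaves buffer 1. Its content therefore exceeds $nB$. ■

**Proof of Theorem 5.3.** For $i<n$, the definition (14) has two consequences:

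(a) $\theta_i=1$ if $x_{i+1}\ge r\kappa$ and $x_i\le r\kappa+B$ for some odd $r\ge1$.

(b) $\theta_i=0$ if $x_i\ge r\kappa$ and $x_{i+1}\le r\kappa+B$ for some even $r\ge0$.

Statement (a) is immediate. For (b), the first entry of the minimum in (14) vanishes for odd indices above $r$, and the second vanishes for odd indices below $r$.

We use the notation of (16). The smallest index $i$ minimizing $\Delta_i$ is not starved. If $i<n$, then $\delta_{i+1}\le0$, so (b) applies with $r=0$. If $i=n$, then $\theta_n=0$ by definition. Hence this machine runs at its maximal rate, and $U\ge Y$.

To bound the peak, define

$$G_m(i)=\max_{j\ge i}\{\Delta_i-\Delta_j-2m\kappa(j-i)\},\qquad\Gamma_m=2\kappa n\,2^{-m},$$

$$\Phi=\max_{0\le m\le K,\ 0\le i\le n}\{G_m(i)+G_{m+1}(i)-\Gamma_m\}.$$

Each $G_m(i)$ is nonnegative and nonincreasing in $m$, and $\Phi(0)<0$.

Suppose that $\Phi>0$ is attained at $(m,i)$. We claim that $G_{m+1}(i)>0$. Otherwise $G_m(i)=\Gamma_m+\Phi$. If $m=0$, this is impossible, because $G_1(i)=0$ implies $G_0(i)\le2\kappa n=\Gamma_0$. If $m\ge1$, it is impossible because

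$$2G_m(i)\le G_{m-1}(i)+G_m(i)\le2\Gamma_m+\Phi.$$

Let $j$ and $j'$ be the smallest maximizers in $G_m(i)$ and $G_{m+1}(i)$. By the claim, both exceed $i$. Comparing $j$ with its neighbors gives $\delta_j>2m\kappa$ and, if $j<n$, $\delta_{j+1}\le2m\kappa$. By (16), machine $j$ is not starved. By (b), or by $\theta_n=0$, it runs at its maximal rate. The same argument applies to $j'$, with $m+1$ in place of $m$.

We have

$$\Phi=2\Delta_i-\Delta_j-\Delta_{j'}-2m\kappa(j-i)-(2m+2)\kappa(j'-i)-\Gamma_m.$$

Replacing $i$ by $i+1$, or by $i-1$ when $i>0$, cannot increase this expression. Hence $\delta_{i+1}\ge(2m+1)\kappa$ and, if $i>0$, $\delta_i\le(2m+1)\kappa$. By (16), the convention $x_0=0$, and (a), we get $u_i\le\lambda_{\min,i}$.

It follows that $\dot\Phi=2\dot\Delta_i-\dot\Delta_j-\dot\Delta_{j'}\le0$ almost everywhere on $\{\Phi>0\}$, so $\Phi\le0$ throughout. In particular, $G_{K+1}(i)\le\Gamma_K/2<2\kappa$ for all $i$. Taking $j=i+1$ in the definition of $G_{K+1}(i)$ gives $\delta_{i+1}\le(2K+4)\kappa$, and (16) completes the proof. ■
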